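# Scalable δ-Level Coherent State Synchronization of Multi-Agent Systems with Adaptive Protocols and Matched White Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nojavanzadeh, Liu, Saberi and Stoorvogel introduced an adaptive protocol with a dead zone that eventually keeps the disagreement of each agent below a level $\delta$, provided the disturbances are bounded. We ask what this protocol does under Gaussian white noise, which drives the agents out of the dead zone again and again. For identical stabilizable linear agents with full-state coupling, and noise and bounded disturbances entering through the input, we prove that the guarantee survives on every directed graph. With probability one, the level $\delta$ is never exceeded after a finite time, and the gains are $O(\log t)$. If the noise affects the disagreement at all, no protocol can do this with inputs that are $o(\log t)$. For connected undirected graphs with independent isotropic input noise, we determine the exact growth of the gains. Their sum depends asymptotically only on the degrees, the noise intensities and the size of the dead zone. No other choice of nondecreasing gains, even a centralized one, attains the same level with an asymptotically smaller sum.

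## I. Introduction

A protocol for a multi-agent system (MAS) is called scale-free if its design uses neither the communication graph nor the number of agents. Adaptive coupling gains are a standard way to obtain such protocols [3]. Persistent disturbances make these gains drift, and the literature offers two remedies for bounded disturbances. A leakage term gives ultimate boundedness on directed graphs [4], [5]. A dead zone, as in $\lambda$-tracking [6], gives a prescribed accuracy. In [1], a dead zone is shown to achieve *$\delta$-level coherent state synchronization* on any directed graph: the weighted disagreement of each agent with its neighbors eventually stays below $\delta$. The extension to partial-state coupling in [2] also assumes bounded disturbances.

For agents driven by white noise, the available guarantees are of three other kinds.

1. *Bounds on variances.* This includes network coherence [7] and $H_2$ almost synchronization [8].
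2. *Bounds on mean values*, as in funnel control of Langevin dynamics [9].
3. *Almost sure convergence under multiplicative noise.* Hou, Zong and He [10] recently obtained this with fully distributed adaptive protocols on directed graphs. In their model, the noise in the disagreement dynamics vanishes at consensus.

None of these bounds the sample paths under persistent additive noise. Indeed, no protocol with bounded inputs can do so. The analysis of [1] and [2] derives coherence from boundedness of the gains, so it does not apply either.

This paper shows that the protocol of [1] nevertheless works without modification. The contribution is threefold.

1. For matched white noise of unknown intensity and correlation, the protocol achieves $\delta$-level coherence almost surely on every directed graph, with gains that are $O(\log t)$ (Theorem 1). The case of zero noise is the theorem of [1].
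2. On a connected undirected graph with degrees $\ell_{ii}$ and independent isotropic input noises of intensities $\sigma_i^2>0$, the gains satisfy
$$\sum_i\rho_i(t)\sim\frac{\log t}{d}\sum_i\sigma_i^2\ell_{ii}\qquad\text{almost surely},$$
where $d$ is the dead-zone parameter. Neither the agent model nor the algebraic connectivity appears. For three or more agents we also identify the limit of each $\rho_i(t)/\log t$ (Theorem 2).
3. Whenever the noise affects the disagreement, logarithmic growth of the peak input is necessary for all protocols. In the setting of item 2, the constant is optimal among all nondecreasing gains (Theorem 3).

We are not aware of earlier results of this type, even for a single plant with dead-zone adaptation.

The reason for the first result is that, at high gain, an excursion to the level $\delta$ is exponentially rarer than an excursion just outside the dead zone. The smaller excursions raise the gain. The probability of ever seeing a large one is therefore bounded by a convergent integral $\int e^{-c\rho}\,d\rho$. To make this precise we need estimates that are uniform in the ratios between the gains of different agents. For the second result, we show that the gains follow best-response dynamics in a stable game, in the sense of Hofbauer and Sandholm [11].

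### Preliminaries on graph theory and probability

We write $|\cdot|$ for the Euclidean norm and its induced matrix norm, $\|\cdot\|_2$ for the $L_2$ norm, and $S^\varepsilon$ for the closed $\varepsilon$-neighborhood of a set $S$. Positive constants $C,c$ may change from line to line, but never depend on time or on the values of the gains. Terms $O(1)$ and $o(1)$ may be random.

A graph on $\{1,\dots,N\}$ has weights $a_{ij}\ge0$, with $a_{ii}=0$. Its Laplacian $L=[\ell_{ij}]$ has $\ell_{ii}=\sum_j a_{ij}$ and $\ell_{ij}=-a_{ij}$ for $i\neq j$. The graph is undirected if $L=L^T$. We write $L_i$ for row $i$, $L_U$ for the rows indexed by a set $U$, and $L_{UU}$ for the principal submatrix. A *basic bi-component* is a strongly connected component that receives no edge from outside.

We use two standard results. First, let $X$ be a centered continuous Gaussian process in $\mathbb R^n$ on a compact index set, with $\operatorname{Cov}X(t)\le\nu I$. Let $\Phi$ be the standard normal distribution function. For a closed set $\mathcal S$ of paths, with neighborhoods taken in the supremum norm, and for $x\ge 0$, the Gaussian isoperimetric and concentration inequalities [12] give
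$$\Phi^{-1}\big(\mathbb P(X\in\mathcal S^\varepsilon)\big)\ge\Phi^{-1}\big(\mathbb P(X\in\mathcal S)\big)+\varepsilon/\sqrt\nu,\tag{1}$$
$$\mathbb P\big(\sup|X|\ge\mathbb E\sup|X|+x\big)\le e^{-x^2/2\nu}.\tag{2}$$

Second, let $(\mathcal G_k)$ be a filtration and let $Y_k\in[0,1]$ be $\mathcal G_{k+j}$-measurable for a fixed $j$. Then, almost surely,
$$\sum_{k\le t}Y_k=(1+o(1))\sum_{k\le t}\mathbb E[Y_k\mid\mathcal G_k]+O(1).\tag{3}$$
This conditional Borel–Cantelli lemma follows from the martingale strong law [13, Ch. 12], applied to each residue class modulo $j$.

## II. Problem formulation

Let $W$ be a standard vector Brownian motion with respect to a filtration $(\mathcal F_t)$ satisfying the usual conditions. The agents are
$$dx_i=(Ax_i+Bu_i+Ew_i)\,dt+B\Gamma_i\,dW,\qquad i=1,\dots,N,\tag{4}$$
with $x_i\in\mathbb R^n$ and $u_i\in\mathbb R^m$. The constant matrices $\Gamma_i$ are unknown, and $\Gamma$ denotes their stack. Agent $i$ measures
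$$\zeta_i=\sum_j a_{ij}(x_i-x_j)=\sum_j\ell_{ij}x_j.\tag{5}$$

**Assumption 1.**

1. $(A,B)$ is stabilizable and $B\ne0$.
2. $\operatorname{Im}E\subset\operatorname{Im}B$.
3. The $w_i$ are progressively measurable and have almost surely bounded paths.

**Definition 1.** The MAS achieves *almost sure $\delta$-level coherent state synchronization* if, with probability one, there is a finite time after which $|\zeta_i(t)|\le\delta$ for all $i$.

**Problem 1.** Given $A$, $B$ and $\delta>0$, find a protocol that computes $u_i$ from $\zeta_i$ and achieves almost sure $\delta$-level coherent state synchronization. It must do so for every $N$, every directed graph, every initial condition, every $\Gamma$, and all $w_i$ as in Assumption 1.

## III. Protocol design

We use the protocol of [1].

> **Step 1.** Let $P>0$ solve $A^TP+PA-PBB^TP+I=0$.
>
> **Step 2.** Choose $0<d<\delta^2\lambda_{\min}(P)$.
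>
> **Step 3.** With any $\rho_i(0)\ge0$, set
> $$u_i=-\rho_iB^TP\zeta_i,\qquad\dot\rho_i=\begin{cases}|B^TP\zeta_i|^2,&\zeta_i^TP\zeta_i\ge d,\\0,&\zeta_i^TP\zeta_i<d.\end{cases}\tag{6}$$

A solution is a continuous adapted process $(x,\rho)$ satisfying (4)–(6) up to its explosion time. Weak solutions are allowed. On the surface $\zeta_i^TP\zeta_i=d$ we permit any $\dot\rho_i\in[0,|B^TP\zeta_i|^2]$, so limits obtained by smoothing the switch are included. The results apply to every solution, and uniqueness is not needed.

**Theorem 1.** *Under Assumption 1, protocol (6) solves Problem 1. More precisely, on every directed graph, solutions do not explode, and almost surely, for all $i$,*
$$\limsup_{t\to\infty}\zeta_i^TP\zeta_i\le d,\qquad\limsup_{t\to\infty}\frac{\rho_i(t)}{\log t}\le\frac{C|\Gamma|^2}{d},$$
*where $C$ depends only on $A$, $B$ and $L$. If $\Gamma=0$, the gains are bounded.*

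*Proof.* Lemma 1 below excludes explosion. Lemmas 2 and 3 give the first inequality under the following condition:

**(H)** The graph is strongly connected, or $\zeta_j$ is almost surely bounded for every agent $j$ in a basic bi-component.

As in [1], we apply the lemmas twice. Each basic bi-component is a strongly connected network that evolves on its own, so its signals $\zeta_j$ are bounded. Hence (H) holds for the full network, and the first inequality follows for all agents. By Step 2, this solves Problem 1. The claims about the gains are Lemma 4. ∎

We now fix the notation for the lemmas. Replace $x_i$ by $P^{1/2}x_i$, and redefine $w_i$ so that $E=B$. Then (6) has the same form with $P=I$, and $A+A^T\le BB^T-2\alpha I$ for some $\alpha>0$.

Let $\Pi$ be the orthogonal projection onto $\ker B^T$, and put $y_i=B^T\zeta_i$ and $\eta_i=\Pi\zeta_i$. Since $\dot\eta_i=\Pi A\zeta_i$, we have
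$$\tfrac{d}{dt}|\eta_i|^2\le-\alpha|\eta_i|^2+C|y_i|^2,\qquad|\zeta_i|^2\le|\eta_i|^2+C|y_i|^2.\tag{7}$$
Consequently, for $0<a<b$ there is $\beta>0$ such that, whenever $|y_i|<\beta$,
$$|\eta_i|\ge a\ \Rightarrow\ \tfrac{d}{dt}|\eta_i|^2\le-c,\qquad|\eta_i|\le a\ \Rightarrow\ |\zeta_i|<b.\tag{8}$$
The adaptation law gives
$$\dot\rho_i\le|y_i|^2\le\dot\rho_i+|B|^2d.\tag{9}$$
Moreover, $\dot\rho_i$ is bounded away from zero while $\zeta_i$ lies in a given compact subset of the open set
$$\Omega=\{\xi\in\mathbb R^n:\ |\xi|^2>d,\ B^T\xi\ne0\}.$$

Let $\mathcal U$ be the random set of agents whose gain is unbounded. We treat each possible value $U$ of $\mathcal U$ separately. For a fixed nonempty $U$, put
$$H=L_{UU},\qquad R=\operatorname{diag}(\rho_i)_{i\in U},\qquad\mathcal A_R=I\otimes A-HR\otimes BB^T.$$
By Lemma 6 in the appendix, $L_U=HJ$ for a matrix $J$ whose columns indexed by $U$ form the identity. Hence $\zeta_U$ lies in $\operatorname{Im}H\otimes\mathbb R^n$ and satisfies
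$$d\zeta_U=\big[\mathcal A_{R(t)}\zeta_U+(H\otimes B)f\big]dt+(HJ\otimes B)\Gamma\,dW.$$
Here $f=(J\otimes I)\tilde w$, with $\tilde w_j=w_j$ for $j\in U$ and $\tilde w_j=w_j+u_j$ otherwise. By (9), the integrals of $|f|^2$ over unit intervals are bounded on the event $\{\mathcal U=U\}$.

For a stopping time $t_k$ with $R(t_k)\ge\rho_*I$, where $\rho_*$ comes from Lemma 7, define the noise response with frozen gains:
$$X^k(t)=\int_{t_k}^te^{(t-s)\mathcal A_{R(t_k)}}(HJ\otimes B)\Gamma\,dW(s).\tag{10}$$
Given $\mathcal F_{t_k}$, this is a centered Gaussian process. Lemma 7 and the Itô isometry give
$$\operatorname{Cov}X_i^k(t)\le\frac{C|\Gamma|^2}{\rho_i(t_k)}I,\qquad\mathbb E|X^k(t)-X^k(s)|^2\le C|\Gamma|^2|t-s|,\tag{11}$$
both conditionally on $\mathcal F_{t_k}$. Variation of constants and Lemma 7 give, for $i\in U$, the pathwise bound
$$|\zeta_i(t)-X_i^k(t)|\le Ce^{-c(t-t_k)}|\zeta_U(t_k)|+\frac{C}{\sqrt{\rho_i(t_k)}}\big\|f-((R-R(t_k))\otimes I)y_U\big\|_{L_2(t_k,t)}.\tag{12}$$

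The first lemma uses a variant of the Lyapunov function of [1].

**Lemma 1.** *Solutions do not explode. If (H) holds, then $\liminf_{t\to\infty}|\zeta_U(t)|=0$ almost surely on $\{\mathcal U=U\}$.*

*Proof.* Let $\underline\rho=\min_{i\in U}\rho_i$. We work from the first time $t_0$ at which $\underline\rho$ is at least a large constant.

Use the notation of Lemma 6. Let $\phi_b\in\ker H$ equal $1$ on $\mathcal B_b$ and $0$ on the other basic bi-components in $U$. Let $\omega_b(t)$ be the probability vector on $\mathcal B_b$ with entries proportional to $\pi_i/\rho_i(t)$. Then
$$Q=I-\sum_b\phi_b\omega_b^T$$
is the projection onto $R\operatorname{Im}H$ along $\ker H$. It is uniformly bounded, and $HQ=H$, $QRH=RH$, $\dot Q=\dot QQ$.

The vector $z=(QJ\otimes I)x$ therefore satisfies $(H\otimes I)z=\zeta_U$, $|z|\le C|\zeta_U|$, and
$$dz=\big[(I\otimes A-RH\otimes BB^T+\dot Q\otimes I)z+(Q\otimes B)f\big]dt+(QJ\otimes B)\Gamma\,dW.$$

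Put
$$V=z^T(DR^{-1}\otimes I)z,\qquad\tilde y=(I\otimes B^T)z,\qquad\chi=2z^T(DR^{-1}\dot Q\otimes I)z.$$
Since $R^{-1}$ is nonincreasing, Itô's formula and Lemma 6 give
$$dV\le\Big[-2|\tilde y|^2+\frac C{\underline\rho}\big(1+|\tilde y|^2+|f|^2\big)+\chi\Big]dt+dM,$$
where $M$ is a local martingale with $d\langle M\rangle\le C\underline\rho^{-2}|\tilde y|^2dt$. The process $M-\langle M\rangle$ is almost surely bounded above, because $\exp(2M-2\langle M\rangle)$ is a positive local martingale. Also $y_U=(H\otimes I)\tilde y$. Hence
$$c\int_{t_0}^t|y_U|^2\le O(1)+C\int_{t_0}^t\frac{1+|f|^2}{\underline\rho}+\int_{t_0}^t\chi.\tag{13}$$

If $U$ contains no basic bi-component, then $Q=I$ and $\chi=0$. If $U$ is a whole strongly connected graph, then $\dot Q=-\mathbf 1\dot\omega_1^T$ and $(\mathbf 1^TDR^{-1}\otimes I)z=0$, so again $\chi=0$.

Suppose the explosion time is finite. Consider a basic bi-component as a network of its own, and let $U$ be the set of its gains that become unbounded. Then $\chi=0$, and $f$ is square integrable by (9). So (13) and (9) bound the gains in $U$, and $U$ must be empty. The same argument now applies to the full network. With bounded gains, (4) has linear growth and cannot explode.

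Finally, assume (H) and $\mathcal U=U$. Either $\chi=0$, or $\dot\rho_j$ is bounded on the basic bi-components. In the latter case $\dot Q\to0$, so $|\chi|\le o(1)|\zeta_U|^2$. By (7), $\int_{t_0}^t|\zeta_U|^2\le O(1)+C\int_{t_0}^t|y_U|^2$. Thus (13) yields $\int_{t_0}^t|\zeta_U|^2=o(t)$. ∎

The next lemma is the main step. Once the disagreement is small and the gains are large, it is unlikely ever to go much beyond the dead zone.

**Lemma 2.** *If (H) holds, then almost surely $\limsup_{t\to\infty}|\zeta_i|^2\le d$ for every $i\in\mathcal U$.*

*Proof.* Fix $U$, a number $K$, and $\sqrt d<a<b$. With $\beta$ as in (8), define
$$S=\{\xi:\ a\le|\xi|\le b,\ |B^T\xi|\ge\beta\},$$
and choose $\varepsilon>0$ such that $S^{4\varepsilon}\subset\Omega$. For a large number $\mu$, define three stopping times:

- $t_0$ is the first time at which $R\ge\mu I$ and $|\zeta_U|\le1/\mu$.
- $\tau$ is the first time after $t_0$ at which $\zeta_i\in S$ for some $i\in U$.
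- $\tau_K$ is the infimum of the times $t$ at which $\int_0^t(|w|-K)^+>0$, or $\rho_j(t)>K$ for some $j\notin U$.

Before $\tau$, the inequality $a\le|\zeta_i|\le b$ forces $|y_i|<\beta$. By (8), $|\eta_i|$ cannot exceed $a$ and $|\zeta_i|$ cannot reach $b$. Thus $|\zeta_i|\le b$ and $\dot\rho_i\le C$ on $[t_0,\tau]$, for all $i\in U$.

We claim that
$$\mathbb P(\tau<\infty,\ \tau\le\tau_K)\le Ce^{-c\mu},\tag{14}$$
with constants independent of $\mu$.

Put $\tau'=\min(\tau,\tau_K)$, $t_k=t_0+k$ and $I_k=[t_k+T,t_k+T+1]$. For $t\le\min(\tau',t_k+T+1)$, the $L_2$ norm in (12) is bounded by a constant depending on $K$ and $T$ but not on $\mu$. Choose first the integer $T\ge1$ and then $\mu$ large. For $i\in U$ we obtain
$$|\zeta_i(t)-X_i^k(t)|\le\varepsilon\qquad\text{for }t\in I_k,\ t\le\tau'.\tag{15}$$
For $k=0$ this also holds on $[t_0,t_0+T]$ up to time $\tau'$, because $|\zeta_U(t_0)|\le1/\mu$.

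On the event in (14), there are therefore two possibilities. The first is that some $|X_i^0|$ reaches $\sqrt d$ on $[t_0,t_0+T]$. By (11) and Lemma 8(c), this has probability at most $Ce^{-c\mu}$. The second is that some $X_i^k$ meets $S^\varepsilon$ during $I_k$, for a $k$ with $t_k<\tau'$.

Let $Z_i^k$ be the time that $X_i^k$ spends in $S^{3\varepsilon}$ during $I_k$. For large $\mu$, Lemma 8(c) shows that $X^k_i$ meets $S^{2\varepsilon}$ there with conditional probability at most $1/2$. Lemma 8(b) then gives
$$\mathbb P\big(X_i^k\text{ meets }S^\varepsilon\text{ during }I_k\mid\mathcal F_{t_k}\big)\le Ce^{-c\rho_i(t_k)}\,\mathbb E[Z_i^k\mid\mathcal F_{t_k}].$$
Since $\{t_k<\tau'\}\in\mathcal F_{t_k}$, the second possibility has probability at most
$$C\sum_{i\in U}\mathbb E\sum_{k:\,t_k<\tau'}e^{-c\rho_i(t_k)}Z_i^k.$$

Suppose $I_k$ ends by time $\tau'$. By (15), $\zeta_i\in S^{4\varepsilon}$ whenever $X_i^k\in S^{3\varepsilon}$ on $I_k$, so $Z_i^k\le C\int_{I_k}\dot\rho_i$. Also $\rho_i\le\rho_i(t_k)+C$ on $I_k$. At most $T+1$ other indices satisfy $t_k<\tau'$. On every path, therefore,
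$$\sum_{k:\,t_k<\tau'}e^{-c\rho_i(t_k)}Z_i^k\le C\int_\mu^\infty e^{-c\rho}\,d\rho+(T+1)e^{-c\mu}.$$
This proves (14).

Now consider the event that $\mathcal U=U$, $\tau_K=\infty$, and $\limsup|\zeta_i|>b$ for some $i\in U$. By Lemma 1, $t_0$ is almost surely finite on this event for every $\mu$, and then so is $\tau$. By (14), the event has probability zero. Let $K\to\infty$ and $b\downarrow\sqrt d$ along sequences. ∎

An agent with a bounded gain needs a separate argument, because its neighbors may apply unbounded inputs.

**Lemma 3.** *If (H) holds, then almost surely $\limsup_{t\to\infty}|\zeta_i|^2\le d$ for every $i\notin\mathcal U$.*

*Proof.* Fix $U$, possibly empty, and $i\notin U$. By Lemma 2, it suffices to work on the event $\mathcal E$ on which $\mathcal U=U$ and $|w|$, $|\zeta_U|$ and all $\rho_j$ with $j\notin U$ are bounded by a given $K$.

We first show that $\zeta_i$ eventually avoids any given compact set $S\subset\Omega$. Choose $\varepsilon$ with $S^{4\varepsilon}\subset\Omega$. For $h\in(0,1]$, put $t_k=kh$ and $I_k=[t_k+h,t_k+2h]$. Call $k$ *good* if $R(t_k)\ge\rho_*I$ and $|\zeta_U(t_k)|\le K$. This is an $\mathcal F_{t_k}$-measurable condition, and on $\mathcal E$ all large $k$ are good.

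For good $k$, let $\xi^k$ be the disagreement of a comparison network started from $\zeta(t_k)$. It has the same Brownian motion, but $w=0$, $u_j=0$ for $j\notin U$, and the gains in $U$ are frozen at time $t_k$. Then
$$d\xi_i^k=\big[A\xi_i^k-(L_{iU}R(t_k)\otimes BB^T)\xi_U^k\big]dt+(L_i\otimes B)\Gamma\,dW.$$
By Lemma 7(a), the conditional mean $\bar\xi$ of $\xi_i^k$ satisfies $|\dot{\bar\xi}|\le|A||\bar\xi|+CK/h$ on $I_k$.

By Lemma 7(b), the zero-state response of the comparison network to an input $(L\otimes B)g$ satisfies $\|\dot\xi_i\|_2\le C\|g\|_2$ on intervals of length at most $2$. This has two consequences. First, $\xi_i^k$ satisfies the hypotheses of Lemma 8 on $I_k$, conditionally on $\mathcal F_{t_k}$ and uniformly over good $k$. Second, on $\mathcal E$ the difference $\zeta-\xi^k$ is such a response with $\|g\|_{L_2(t_k,t_k+2h)}\le C_K$. Hence $|\zeta_i-\xi_i^k|\le C_K\sqrt h$ on $I_k$. Choose $h$ so that this is at most $\varepsilon$.

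Let $Z^k$ be the time that $\xi_i^k$ spends in $S^{3\varepsilon}$ during $I_k$. On $\mathcal E$, summing over good $k$, we have $\sum Z^k\le C\sup\rho_i<\infty$. By (3), $\sum\mathbb E[Z^k\mid\mathcal F_{t_k}]<\infty$. By Lemma 8(a) and (3) again, only finitely many $\xi_i^k$ meet $S^\varepsilon$ during $I_k$. So $\zeta_i$ eventually avoids $S$. By countable exhaustion, this holds simultaneously for all compact $S\subset\Omega$.

Since $\rho_i$ is bounded, (7) and (9) show that $\eta_i$ is bounded and that $\liminf|y_i|<\infty$. For large $M$, the set $\{|B^T\xi|=M,\ |\Pi\xi|\le M\}$ is a compact subset of $\Omega$. It is eventually avoided, so $y_i$ is bounded by continuity.

Thus $\zeta_i$ is bounded. For any $a>\sqrt d$ and $\beta>0$, it follows that eventually $|\zeta_i|\ge a$ implies $|y_i|<\beta$. By (8), for any $b>a$ we eventually have $|\eta_i|\le a$ and $|\zeta_i|<b$. ∎

**Lemma 4.** *If almost surely $\limsup|\zeta_i|^2\le d$ for all $i$, then the statements about the gains in Theorem 1 hold.*

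*Proof.* Fix $U$ and $i\in U$, and use (10) with $t_k=k$ and $I_k=[k+T,k+T+1]$. The derivatives $\dot\rho_j$ are bounded. By (12), there is a deterministic integer $T$ such that, on $\{\mathcal U=U\}$, we have $|\zeta_i-X_i^k|\le\sqrt d/4$ on $I_k$ for all large $k$.

The gain $\rho_i$ can then increase during $I_k$ only if $\sup_{I_k}|X_i^k|\ge3\sqrt d/4$. If $\Gamma=0$ this never happens, so $\mathcal U$ is empty.

Otherwise, by (11) and Lemma 8(c), this event has conditional probability at most $\exp(-d\rho_i(k)/(C|\Gamma|^2))$ when $\rho_i(k)$ is large. Let $\lambda>C|\Gamma|^2/d$. By the Borel–Cantelli lemma, for large $k$ the gain increases during $I_k$ only if $\rho_i(k)<\lambda\log k$. Since $\dot\rho_i$ is bounded, $\rho_i(t)\le\lambda\log t+O(1)$. ∎

## IV. Growth of the adaptive gains

The exact growth can be computed under the following assumption.

**Assumption 2.** The graph is undirected and connected, $N\ge2$, and $\Gamma=\operatorname{diag}(\sigma_1,\dots,\sigma_N)\otimes I_m$ with all $\sigma_i>0$.

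Put $\Lambda=\operatorname{diag}(\sigma_i^2)$ and
$$\kappa=\frac1d\sum_{i=1}^N\sigma_i^2\ell_{ii}.$$
Let $\mathcal D$ be the convex set of vectors in $[0,\infty)^N$ with at most one zero entry. For $\rho\in\mathcal D$ and $R=\operatorname{diag}(\rho)$, the equation
$$LR\Sigma+\Sigma RL=L\Lambda L,\qquad\Sigma\mathbf 1=0,\tag{16}$$
has a unique symmetric solution (Lemma 9). Define $v_i(\rho)=\Sigma_{ii}$ and $\bar v=\max_iv_i$. Thus $v_i(\rho)$ is the stationary variance of $\zeta_i$ in a network of single integrators with constant gains $\rho$.

**Theorem 2.** *Under Assumptions 1 and 2, protocol (6) satisfies*
$$\lim_{t\to\infty}\frac1{\log t}\sum_{i=1}^N\rho_i(t)=\kappa\qquad\text{almost surely.}$$
*If $N\ge3$, then $\rho(t)/\log t$ converges almost surely to the unique $r\in\mathcal D$ such that*
$$v_i(r)\le d/2\ \text{ for all }i,\qquad v_i(r)=d/2\ \text{ whenever }r_i>0.\tag{17}$$

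**Remark 1.** For a given $d$, the vector $r$ does not depend on $(A,B)$, the bounded disturbances, or the initial conditions.

The next theorem gives lower bounds for other protocols. It is stated in the original coordinates and concerns solutions defined for all time.

**Theorem 3.** *Let Assumption 1 hold.*

*(a) Consider any directed graph and any progressively measurable, locally bounded inputs. Suppose $s=|(L_i\otimes B)\Gamma|>0$. Almost surely on the event that $|\zeta_i(t)|\le\delta$ for all large $t$,*
$$\limsup_{t\to\infty}\frac{\max_j|Bu_j(t)|}{\log t}\ge\frac{s^2}{16\,\ell_{ii}\,\delta}.$$

*(b) Let Assumption 2 hold, and let $u_i=-\rho_iB^TP\zeta_i$ with arbitrary continuous, adapted, nonnegative and nondecreasing gains. Almost surely on the event $\mathcal C$ that $\limsup\zeta_i^TP\zeta_i\le d$ for all $i$,*
$$\liminf_{t\to\infty}\frac1{\log t}\sum_i\rho_i(t)\ge\kappa.$$

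**Remark 2.** In both parts the controller may know the graph, $\Gamma$, and the states of all agents. By Theorem 1, the inputs of (6) are $O(\log t)$, which matches (a). By Theorem 2, its gains attain (b).

We need one more lemma, in the setting of Theorem 3(b) and the coordinates of Section III. Write $G=\sum_i\rho_i$, and let $\rho_{(2)}$ be the second smallest gain.

Use (10) with $U=\{1,\dots,N\}$ and $t_k=k$. By Lemma 7(c), the bounds (11) and (12) hold once $\rho_{(2)}(k)\ge\rho_*$, with $\rho_{(2)}(k)$ in place of $\rho_i(k)$. For these $k$ put
$$a_k=\exp\Big(-\frac d{2\bar v(\rho(k))}\Big).$$
For earlier $k$, set $X^k=0$ and $a_k=1$.

Given $\varepsilon$ and $T$, let $I_k=[k+T,k+T+1]$. Let $Z_k$ be the time in $I_k$ during which $\max_j|(I-\Pi)X_j^k|\ge\sqrt d+2\varepsilon$. Let $\mathcal E_i^k$ be the event $\{\sup_{I_k}|X_i^k|\ge\sqrt d-\varepsilon\}$. Call agent $i$ *$\theta$-dominated at $k$* if $v_i(\rho(k))\le(1-\theta)\bar v(\rho(k))$.

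**Lemma 5.** *For each $\theta\in(0,1)$ there are $\varepsilon>0$ and an integer $T\ge1$ with the following properties. Almost surely on $\mathcal C$, we have $\rho_{(2)}\to\infty$ and $a_k\to0$, and for every $\Delta>0$ and all sufficiently large $k$:*

*(a) $\mathbb E[Z_k\mid\mathcal F_k]\ge a_k^{1+\theta/4}$.*

*(b) $\mathbb P(\mathcal E_i^k\mid\mathcal F_k)\le a_k^{1-\theta/4}$. If $i$ is $\theta$-dominated at $k$, the bound improves to $a_k^{1+\theta/2}$.*

*(c) If $G(k+T+1)-G(k)\le\Delta$, then $|\zeta_i-X_i^k|\le\varepsilon$ on $I_k$ for all $i$.*

*Proof.* Suppose two gains $\rho_i,\rho_j$ are bounded. On $\mathcal C$, the inputs $u_i,u_j$ are then bounded, and so is $x_i-x_j$ because the graph is connected. By (4), $B(\sigma_iW_i-\sigma_jW_j)$ has bounded increments over unit intervals, which has probability zero. Hence $\rho_{(2)}\to\infty$, and $a_k\to0$ by Lemma 9(b).

By Lemma 10, the conditional covariance of $X_i^k(t)$ on $I_k$ is $v_i(I-\Pi)+o(\bar v)$. The one-dimensional Gaussian tail and Lemma 8(c) give
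$$\mathbb E[Z_k\mid\mathcal F_k]\ge\exp\Big(-\frac{(\sqrt d+2\varepsilon)^2+o(1)}{2\bar v}\Big),\qquad\mathbb P(\mathcal E_i^k\mid\mathcal F_k)\le\exp\Big(-\frac{(\sqrt d-2\varepsilon)^2}{2v_i+o(\bar v)}\Big).$$
These imply (a) and (b) for a small $\varepsilon$ depending only on $\theta$ and $d$. Finally, choose $T$ so that the first term in (12) is eventually at most $\varepsilon/2$ on $I_k$. Under the hypothesis of (c), the second term tends to zero. ∎

*Proof of Theorem 3.* (a) For a suitable unit vector $e$, the process $e^T(L_i\otimes B)\Gamma W$ is a Brownian motion with variance $s^2$ per unit time. Put $h_k=16\delta^2/(s^2\log k)$. Its increment over $[k,k+h_k]$ exceeds $4\delta$ with probability $1-\Phi(\sqrt{\log k})$. These events are independent for large $k$ and their probabilities are not summable, so infinitely many occur. For such $k$, integrating the equation for $e^T\zeta_i$ gives
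$$4\delta\le2\delta+o(1)+2\ell_{ii}h_k\sup_{[k,k+h_k]}\max_j|Bu_j|,$$
which proves (a).

(b) Apply Lemma 5(c) with $\Delta=1$. On $\mathcal C$ and for large $k$, we have $Z_k=0$ unless $G(k+T+1)-G(k)>1$. Hence
$$\sum_{k\le t-T-1}Z_k\le(T+1)G(t)+O(1).$$
Lemma 9(a) gives $\bar v\ge\kappa d/(2G)$, so $a_k\ge e^{-G(t)/\kappa}$ for $k\le t$. By Lemma 5(a) and (3),
$$G(t)+O(1)\ge c\,t\,e^{-(1+\theta/4)G(t)/\kappa}.$$
Therefore $\liminf G(t)/\log t\ge\kappa/(1+\theta/4)$. Let $\theta\to0$. ∎

*Proof of Theorem 2.* By Theorem 1, $\mathcal C$ has probability one and $\dot G$ is bounded. So the conclusion of Lemma 5(c) holds for all large $k$. We work on an event of probability one on which Lemma 5, and the uses of (3) below, hold for all rational $\theta$.

*Step 1: dominated agents receive a negligible share of the gain.* Let $\Delta_i^k$ be the increase of $\rho_i$ over $I_k$. For large $k$, Lemma 5(c) and (6) give
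$$\sum_i\Delta_i^k\ge cZ_k,\qquad\Delta_i^k\le C\,\mathbf 1_{\mathcal E_i^k}.$$
The first inequality, Lemma 5(a) and (3) give $\sum_{k\le t}a_k^{1+\theta/4}=O(G(t))$. The second, Lemma 5(b) and (3) then give
$$\sum_{\substack{k\le t\\ i\text{ is }\theta\text{-dominated at }k}}\Delta_i^k\le C\sum_{k\le t}a_k^{1+\theta/2}+O(1)=o(G(t)).\tag{18}$$

*Step 2: the normalized gains stay in a compact subset of $\mathcal D$.* By Lemma 9, $v_i\le C/\rho_i$ and $\bar v\ge c/\rho_{(2)}$. So there is $C_1$ such that $i$ is $\tfrac12$-dominated whenever $\rho_i>C_1\rho_{(2)}$. Apply (18) after the last integer $k\le t$ at which $\rho_i(k)\le C_1\rho_{(2)}(k)$, or from time zero if there is none. This gives
$$\rho_i(t)\le C_1\rho_{(2)}(t)+o(G(t)).$$
Summing over $i$ shows that eventually $\rho_{(2)}\ge cG$.

*Step 3: the variances equalize.* Let $p$ be a limit point of $\rho(t)/G(t)$ as $t\to\infty$. We show that $\bar v(p)=\kappa d/2$, using a form of the Lyapunov argument for best-response dynamics in [11].

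Parametrize the gains by their sum, setting $\varrho(G(t))=\rho(t)$. The components of $\varrho$ are nondecreasing and $1$-Lipschitz. By the Arzelà–Ascoli theorem, there are $\lambda_j\to\infty$ such that $\varrho(\lambda_js)/\lambda_j$ converges locally uniformly on $(0,\infty)$ to a Lipschitz curve $q(s)$ with $q(1)=p$. Its components are nondecreasing and sum to $s$. By Step 2, $q(s)/s$ lies in a compact subset of $\mathcal D$.

Put $g(s)=\bar v(q(s))$. Suppose $v_i(q(s))<g(s)$ on an interval $[s_1,s_2]$. Recall that $v$ is continuous and homogeneous, and that $\rho-\rho(k)=O(1)$ on $I_k$. Hence, for some rational $\theta$ and all large $j$, agent $i$ is $\theta$-dominated at every $k$ for which $G(I_k)$ meets $[\lambda_js_1,\lambda_js_2]$. By (18), $q_i(s_2)=q_i(s_1)$.

At any point where $q$ and $g$ are differentiable, $q'$ is therefore a probability vector supported on the indices with $v_i(q)=g$. For those indices $\frac d{ds}v_i(q)=g'$, because $g-v_i(q)$ has a minimum there. Let $M=-\nabla v(q)$, where $\nabla v$ is the Jacobian. Then
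$$q'^TMq'=-g',\qquad q'^Tv(q)=g.$$
Lemma 9(a) gives $Mq=M^Tq=v(q)$ and $q^Tv(q)=\kappa d/2$. By Lemma 9(c),
$$0\le\Big(q'-\frac qs\Big)^TM\Big(q'-\frac qs\Big)=-g'-\frac{2g}s+\frac{\kappa d}{2s^2}.$$
Thus $(s^2g)'\le\kappa d/2$ almost everywhere. Since $g$ is locally Lipschitz and $g(s)\le C/s$, integration from $0$ gives $g(1)\le\kappa d/2$. The reverse inequality follows from $p^Tv(p)=\kappa d/2$.

*Step 4: the total gain.* Steps 2 and 3 show that $G\,\bar v(\rho)\to\kappa d/2$. Equivalently,
$$a_k=\exp\big(-(1+o(1))G(k)/\kappa\big).$$
Since $(1+\theta)(1-\theta/4)>1$, Lemma 5(b) and (3) show that $\mathcal E_i^k$ occurs for only finitely many $k$ with $a_k\le k^{-1-\theta}$. So for large $k$, the total gain increases during $I_k$ only if $G(k)\le(1+\theta+o(1))\kappa\log k$. Since $\dot G$ is bounded and $\theta$ is arbitrary, $\limsup G(t)/\log t\le\kappa$. Theorem 3(b) gives the matching lower bound.

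*Step 5: the individual gains.* Every limit point $r$ of $\rho(t)/\log t$ lies in $\mathcal D$ and has $\sum r_i=\kappa$ and $\bar v(r)=d/2$. Since $r^Tv(r)=\kappa d/2$, it satisfies (17). If $r$ and $\tilde r$ both satisfy (17), then
$$(r-\tilde r)^T\big(v(r)-v(\tilde r)\big)=r^T\big(\tfrac d2\mathbf 1-v(\tilde r)\big)+\tilde r^T\big(\tfrac d2\mathbf 1-v(r)\big)\ge0.$$
For $N\ge3$, integrating Lemma 9(c) along the segment from $\tilde r$ to $r$ forces $r=\tilde r$. ∎

## V. Examples

The examples are exact consequences of Theorem 2. They hold for every agent model satisfying Assumption 1, including the triple integrators simulated in [1]. We take unit edge weights and $\sigma_i=\sigma$.

### A. Scalability on trees

A tree has $\sum_i\ell_{ii}=2(N-1)$, so the average gain is asymptotic to
$$2\Big(1-\frac1N\Big)\frac{\sigma^2}{d}\log t.$$
The undirected Vicsek fractals used in [1] are trees. Between $N=5$ and $N=121$, their algebraic connectivity falls from $1$ to $0.0053$, while the factor $2(1-1/N)$ only rises from $1.6$ to about $1.98$.

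### B. Regular graphs

For equal gains $\rho$, equation (16) gives $\Sigma=\sigma^2L/(2\rho)$. On a connected $k$-regular graph with $N\ge3$, it follows that every gain is asymptotic to $(k\sigma^2/d)\log t$, whatever the size of the graph.

### C. Stars

Consider a star with $k\ge2$ leaves, hub gain $\rho_0$ and leaf gains $\rho_1$. Splitting the leaf states into their mean and the deviations from it gives
$$v_0=\frac{\sigma^2k(k+1)}{2(k\rho_0+\rho_1)},\qquad v_1=\frac{v_0}{k^2}+\frac{\sigma^2(k-1)}{2k\rho_1}.$$
The solution of (17) is
$$r_0=\frac{k(k+2)}{k+1}\,\frac{\sigma^2}d,\qquad r_1=\frac k{k+1}\,\frac{\sigma^2}d.$$
So the degrees determine the total gain, but the individual gains need not be proportional to the degrees.

## VI. Conclusion

Under matched white noise, the dead-zone protocol of [1] achieves $\delta$-level coherent state synchronization almost surely on every directed graph. The cost is at most logarithmic growth of the gains. On connected undirected graphs with independent isotropic input noise, this local rule finds the smallest total gain that any nondecreasing gain law can achieve, to leading order.

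The results are asymptotic. We have not bounded the random time after which coherence holds, and the constant in Theorem 1 depends on the graph. Whether $\rho(t)/\log t$ converges on general directed graphs remains open, since Lemma 9 uses the symmetry of $L$.

## Appendix

Fix a nonempty set $U$ and put $H=L_{UU}$. Let $\mathcal B_1,\mathcal B_2,\dots$ be the basic bi-components contained in $U$, and let $U_0$ be the rest of $U$. On each $\mathcal B_b$, let $(\pi_i)$ be a positive left null vector of its Laplacian. For a strongly connected graph, an inequality of the following kind appears in [14].

**Lemma 6.** *The columns of $L_U$ lie in $\operatorname{Im}H$. There is a diagonal $D>0$, proportional to $\operatorname{diag}(\pi_i)$ on each $\mathcal B_b$, such that*
$$\operatorname{Re}z^*(DH\otimes\Psi)z\ge z^*(I\otimes\Psi)z$$
*for every diagonal $R\ge0$, every real symmetric $k\times k$ matrix $\Psi\ge0$, and every $z\in(R\operatorname{Im}H)\otimes\mathbb C^k$.*

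*Proof.* Every node of $U_0$ can be reached from outside $U_0$. Hence $H_0=L_{U_0U_0}$ is a nonsingular M-matrix, and $D_0H_0+H_0^TD_0>0$ for some diagonal $D_0>0$ [15, Theorem 4.25]. The matrix $H$ is block triangular, and counting dimensions gives
$$\operatorname{Im}H=\Big\{y:\ \sum_{i\in\mathcal B_b}\pi_iy_i=0\text{ for all }b\Big\}.$$
This space contains the columns of $L_U$.

By diagonalizing $\Psi$ and by continuity in $R$, we may assume $\Psi=1$ and $R>0$. On $\mathcal B_b$ we have $\sum(\pi_i/\rho_i)z_i=0$. So zero lies in the convex hull of these $z_i$, and $|z_i|\le\max_{j\in\mathcal B_b}|z_i-z_j|$. By strong connectivity, with sums over $\mathcal B_b$,
$$\operatorname{Re}\sum_i\pi_i\bar z_i(Hz)_i=\frac12\sum_{i,j}\pi_ia_{ij}|z_i-z_j|^2\ge c\sum_i|z_i|^2.$$
Take $D=\operatorname{diag}(\pi_i)$ on the $\mathcal B_b$ and $D=\varepsilon D_0$ on $U_0$. For small $\varepsilon$, Young's inequality absorbs the cross terms. Rescaling $D$ completes the proof. ∎

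The next estimates require no upper bound on the gains or on their ratios. Operators are restricted to the invariant subspace $\mathcal V=\operatorname{Im}H\otimes\mathbb R^n$.

**Lemma 7.** *There are $\rho_*,C,c>0$, depending only on $A,B,L$, such that the following hold for every constant diagonal $R\ge\rho_*I$.*

*(a) $|e^{t\mathcal A_R}|\le Ce^{-ct}$ and $|(R\otimes B^T)e^{t\mathcal A_R}|\le C/t$ for $t>0$.*

*(b) If $\dot\xi=\mathcal A_R\xi+(H\otimes B)g$ and $\xi(0)=0$, then for $i\in U$,*
$$\sqrt{\rho_i}\,\sup_t|\xi_i(t)|+\|\dot\xi\|_2+\|(R\otimes B^T)\xi\|_2\le C\|g\|_2.$$

*(c) If $U$ is a whole connected undirected graph, it suffices that $R\ge0$ and $\rho_{(2)}\ge\rho_*$, with $\rho_{(2)}$ replacing $\rho_i$ in (b).*

*Proof.* Let $\operatorname{Re}s\ge0$ and $(s-\mathcal A_R)\xi=\gamma$ in the complexification of $\mathcal V$. Put $y_i=B^T\xi_i$ and $z_i=\rho_iy_i$. Then
$$sy+(H\otimes B^TB)z=(I\otimes B^T)\big(\gamma+(I\otimes A)\xi\big).$$
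Multiply by $z^*(D\otimes I)$ and take real parts. The first term is nonnegative. Since $z_i\in\operatorname{Im}B^T$, Lemma 6 gives $|z|\le C(|\gamma|+|\xi|)$.

Next, $s\Pi\xi_i=\Pi A\xi_i+\Pi\gamma_i$. Take the inner product with $\Pi\xi_i$ and use $A+A^T\le BB^T-2\alpha I$. This gives
$$|\xi_i|\le C\big(|z_i|/\rho_i+|\Pi\gamma_i|\big).\tag{19}$$
For large $\rho_*$ we conclude that $|z|+|\xi|\le C|\gamma|$. The equation for $\xi$ then yields
$$(1+|s|)|\xi|+|z|\le C|\gamma|.\tag{20}$$

So the resolvent exists on the closed right half plane and has norm at most $C/(1+|s|)$. A Neumann series extends this bound to the region $\operatorname{Re}s\ge-c(1+|\operatorname{Im}s|)$. The contour integral for analytic semigroups [16, §2.5] then gives
$$|e^{t\mathcal A_R}|+t|\mathcal A_Re^{t\mathcal A_R}|\le Ce^{-ct},$$
with constants depending only on the constant in (20). At $s=0$, (20) also gives $|(R\otimes B^T)\mathcal A_R^{-1}|\le C$. This proves (a).

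If all $\gamma_i$ lie in $\operatorname{Im}B$, then (19) and (20) give $|\xi_i|\le C|\gamma|/(\rho_i+|s|)$. Fourier inversion and the Cauchy–Schwarz inequality bound the first term in (b). The other two follow from (20) and Plancherel's theorem.

For (c), use (19) for all agents except one with the smallest gain. The remaining component is determined by $\sum_i\xi_i=0$, and the rest of the proof is unchanged. ∎

The next lemma bounds the probability of visiting a set by the expected time spent near it.

**Lemma 8.** *On a compact interval of length $h>0$, let $X$ be a centered continuous Gaussian process in $\mathbb R^n$, and let $\bar\xi$ be a deterministic $C^1$ function. Suppose*
$$\operatorname{Cov}X(t)\le\nu I\le KI,\qquad\mathbb E|X(t)-X(s)|^2\le K|t-s|,\qquad|\dot{\bar\xi}|\le K(1+|\bar\xi|).$$
*Let $S$ be a compact subset of the ball of radius $K$, and let $\varepsilon>0$. Let $p$ and $p'$ be the probabilities that $\bar\xi+X$ meets $S$ and $S^\varepsilon$, and let $Z$ be the time it spends in $S^{2\varepsilon}$. There are $C,\nu_0>0$, depending only on $n,K,h,\varepsilon$, such that:*

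*(a) $p\le C\,\mathbb EZ$.*

*(b) If $p'\le1/2$, then $p\le Ce^{-\varepsilon^2/2\nu}\,\mathbb EZ$.*

*(c) If $\nu\le\nu_0$, then $\mathbb P(\sup|X|\ge x+\varepsilon)\le e^{-x^2/2\nu}$ for all $x\ge0$.*

*Proof.* For $0<\tau\le\min(h,1)$, let $\omega(\tau)=\sup_{|t-s|\le\tau}|X(t)-X(s)|$. Kolmogorov's continuity estimate gives $\mathbb E\omega(\tau)\le C\tau^{1/4}$. Using a grid of mesh $\tau$, we get
$$\mathbb E\sup|X|\le C\big(\sqrt\nu/\tau+\tau^{1/4}\big).$$
So $\mathbb E\sup|X|$ is uniformly bounded and tends to zero with $\nu$. Now (c) follows from (2).

Applying (2) to $X$ and to its increments also gives
$$\mathbb P\big(\omega(\tau)>\varepsilon/2\ \text{ or }\ \sup|X|>\tau^{-1/2}\big)\le Ce^{-c/\tau}.$$
Assume $p'>0$ and take $\tau=c_1/(1+\log(1/p'))$. For small $c_1$, this exceptional event has probability at most $p'/2$.

Outside it, suppose $\bar\xi(t)+X(t)\in S^\varepsilon$. Then $|\bar\xi(t)|\le C\tau^{-1/2}$, so within time $\tau$ of $t$ the function $\bar\xi$ moves by at most $C\sqrt\tau$. For small $c_1$ this is at most $\varepsilon/2$, and hence $Z\ge\tau$. Therefore
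$$p'\le C\big(1+\log(1/p')\big)\,\mathbb EZ.$$

If $p'>1/2$, this proves (a). Otherwise write $p'=1-\Phi(x)$ with $x\ge0$, and put $a=\varepsilon/\sqrt\nu$. By (1),
$$p\le1-\Phi(x+a)\le p'e^{-ax-a^2/2}\le C(1+x^2)e^{-ax}e^{-a^2/2}\,\mathbb EZ.$$
Since $a\ge\varepsilon/\sqrt K$, the factor $(1+x^2)e^{-ax}$ is bounded. This proves (b) and the remaining case of (a). ∎

**Lemma 9.** *Under Assumption 2, $v$ is well defined and smooth on a neighborhood of $\mathcal D$. On $\mathcal D$ it has the following properties.*

*(a) It is homogeneous of degree $-1$, nonnegative, and $\rho^Tv(\rho)=\kappa d/2$. Consequently $(\nabla v)\rho=(\nabla v)^T\rho=-v$.*

*(b) $c/\rho_{(2)}\le\bar v(\rho)\le C/\rho_{(2)}$.*

*(c) $h^T(\nabla v)h\le0$ for all $h\in\mathbb R^N$, with strict inequality if $N\ge3$ and $h\ne0$.*

*Proof.* Work on $\mathbf 1^\perp$, where $L$ is positive definite. Put $F=L^{1/2}RL^{1/2}$ and $\tilde\Lambda=L^{1/2}\Lambda L^{1/2}>0$. For $\xi\perp\mathbf 1$ we have $\xi^TR\xi\ge\rho_{(2)}|\xi|^2/N$. Testing with the difference of the coordinate vectors of the two smallest gains gives a matching upper bound. Thus
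$$c\rho_{(2)}\le\lambda_{\min}(F)\le C\rho_{(2)}.$$
Equation (16) is equivalent to
$$\Sigma=L^{1/2}\tilde\Sigma L^{1/2},\qquad F\tilde\Sigma+\tilde\Sigma F=\tilde\Lambda.$$
This has a unique solution $\tilde\Sigma>0$, which is smooth and homogeneous of degree $-1$ in $\rho$.

Taking traces gives $\rho^Tv=\operatorname{tr}(F\tilde\Sigma)=\frac12\operatorname{tr}(\Lambda L)=\kappa d/2$. Euler's identity and differentiation of this equality complete (a). Testing the equation on eigenvectors of $F$ shows that $\operatorname{tr}\tilde\Sigma$ is comparable to $1/\lambda_{\min}(F)$, which proves (b).

For (c), let primes denote derivatives in the direction $h$. Then $F\tilde\Sigma'+\tilde\Sigma'F=-(F'\tilde\Sigma+\tilde\Sigma F')$. Let $Y$ be the symmetric solution of $FY+YF=F'$. We obtain
$$h^T(\nabla v)h=\operatorname{tr}(F'\tilde\Sigma')=\operatorname{tr}\big(Y(F\tilde\Sigma'+\tilde\Sigma'F)\big)=-2\operatorname{tr}(YF'\tilde\Sigma)=-2\operatorname{tr}(YFY\tilde\Sigma)-\operatorname{tr}(Y^2\tilde\Lambda).$$
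This is nonpositive, and it vanishes only if $F'=0$. In that case $\sum h_i\xi_i^2=0$ on $\mathbf 1^\perp$, so $h_i+h_j=0$ for all $i\ne j$. For $N\ge3$ this forces $h=0$. ∎

**Lemma 10.** *Under Assumption 2, let $X$ be the process (10) for $U=\{1,\dots,N\}$ with constant gains $\rho$, started at time $0$. As $\rho_{(2)}\to\infty$,*
$$\operatorname{Cov}X_i(t)=v_i(\rho)(I-\Pi)+o(\bar v(\rho)),$$
*uniformly in $t\ge1$ and in the other gains.*

*Proof.* Let $\hat X$ be the same process with $A$ replaced by zero. It takes values in $\mathbf 1^\perp\otimes\operatorname{Im}B$. Its components along orthonormal eigenvectors of $BB^T$ are independent. The component for an eigenvalue $g>0$ solves
$$d\xi=-gLR\xi\,dt+\sqrt g\,L\Lambda^{1/2}d\tilde W,$$
with $\tilde W$ a standard Brownian motion. The factor $g$ cancels from its Lyapunov equation, which is (16). So its covariance at time $t$ is $\Sigma-e^{-gLRt}\Sigma e^{-gRLt}$.

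On $\mathbf 1^\perp$ we have $LR=L^{1/2}FL^{-1/2}$ with $F\ge c\rho_{(2)}I$. Hence the claim holds for $\hat X$. It also follows that the transfer matrix from the noise to $\hat X$ is bounded by $C/\rho_{(2)}$ on the imaginary axis.

Finally,
$$\tfrac d{dt}(X-\hat X)=\mathcal A_R(X-\hat X)+(I\otimes A)\hat X.$$
By (20), the transfer matrix from the noise to $X-\hat X$ is bounded by $C/(\rho_{(2)}(1+|s|))$. Therefore $\mathbb E|X(t)-\hat X(t)|^2\le C\rho_{(2)}^{-2}$. The covariances of $X$ and $\hat X$ thus differ by $O(\rho_{(2)}^{-3/2})$, which is $o(\bar v)$ by Lemma 9(b). ∎
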